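\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Son}{\Sigma^{\textnormal{on}}}
\newcommand{\Pm}{\mathcal P_{\textnormal{match}}}
\newcommand{\oprocend}{\unskip\hfill$\bullet$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\title{The worst-case duration of data-driven mode detection
  for switched linear systems}
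\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many online measurements are needed to recognize
the active mode of a switched linear system with $n$ states and $m$
inputs, when each mode is known only through a record of $T$
transitions. The records are possibly noisy, informative for
stabilization, and pairwise incompatible. We assume that the active
mode is controllable and does not change during detection, that the
initial state is nonzero, and that inputs may be random and of any
size. For exact online measurements, we show that detection with
probability one takes exactly $\min\{n+m,\,n-1+T(T+1)/2\}$ steps in
the worst case over all finite collections of records. Recognizing a
mode can thus take quadratically longer than recording it. The upper
bound comes from an algorithm that replays recorded samples. It also
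succeeds with high probability under online noise that is small
relative to the initial state. The matching lower bound uses noisy
records. For noiseless records and sufficiently many inputs, we show
that the quadratic growth persists.
\end{abstract}

\section{Introduction}
A controller for a switched system often has to find out which mode is
active before it can apply the right gain. Eising, Liu, Mart\'inez,
and Cort\'es~\cite{source,conf} propose to do this without models.
Each mode is represented by measurements recorded beforehand, and a
mode is discarded once no system explains both its record and the
online data. The duration of this phase matters, because the state can
grow while it lasts. For noiseless data and controllable modes,
\cite{source} bounds the duration by $n+m$, which is the time needed
to identify the system from scratch. For noisy data, its detection
algorithm comes without a bound.

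The approach is attractive because the records need not identify the
modes. A record of $T=n$ transitions can certify a stabilizing gain,
however many inputs there are. One might then expect that a mode
recorded in $T$ steps can be recognized in about $T$ steps. We show
that this is false, and we determine the exact worst case.

\emph{Literature review:} Data informativity was introduced
in~\cite{informativity}, and the bound $n+m$ rests on the experiment
design of~\cite{waarde}. Inputs that discriminate among given models
are studied in active fault diagnosis~\cite{nikoukhah,cheong}. On the
data-driven side, \cite{padoan} recognizes modes through distances
between behaviors, \cite{kang} characterizes minimal experiments for
testing properties of a system, and \cite{wang} selects inputs online
to improve informativity. To our knowledge, the worst-case detection
time has not been related to the length of the records.

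The closest results come from query complexity, where pairwise
incompatible records correspond to \emph{unambiguous certificates}.
Reading one certificate after another is a classical way to obtain
quadratic upper bounds~\cite{buhrman}, and halving arguments for such
families go back to~\cite{yannakakis}. G\"o\"os, Pitassi, and
Watson~\cite{gpw} show that quadratic growth occurs when each query
reads one coordinate. This does not settle our question, since an
online measurement returns a real linear combination of coordinates,
and one such number can encode many discrete values at once. Our main
lower bound instead concerns the cost of solving a linear equation.
Bounds of the optimal order for this task, with matrix-vector queries,
appear in~\cite{braverman}. We need an exact count for arbitrary
scalar linear queries.

\emph{Statement of contributions:} We consider a controllable active
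mode, a nonzero initial state, and randomized inputs without amplitude
constraints. First, we give an algorithm that, with exact online
measurements, detects the mode almost surely within $n-1+T(T+1)/2$
steps. This bound involves neither the number of inputs nor the number
$p$ of modes. The expected duration is also at most
$n-1+T\log_2(p+1)$. Under online noise, the first bound holds whenever
an explicit condition on the first $n$ states is met. Second, we
construct noisy records for which no strategy improves on the better
of this algorithm and full identification, even by one step. For these
records, a guess made after fewer than $\min\{n+m,T(T+1)/2\}$ steps is
correct with arbitrarily small worst-case probability. Third, for
noiseless records with $T>n$ and enough inputs, we prove a lower bound
of $(T^2-1)/8$. We do not determine the exact value in that case.

\section{Problem formulation}
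Consider\footnote{We write $\norm{\cdot}$ for the Euclidean norm and
its induced matrix norm, $e_l$ for the $l$th standard basis vector,
$(x,u)$ for a stacked column vector, and $\dagger$ for the
Moore--Penrose inverse.} the switched linear system
\[
 x(t+1)=\hat A_{\sigma(t)}x(t)+\hat B_{\sigma(t)}u(t)+w(t),
\]
with $x(t)\in\R^n$, $u(t)\in\R^m$, $n,m\geq1$, and
$\sigma(t)\in\mathcal P=\{1,\dots,p\}$. We identify a pair $(A,B)$
with $M=[A\ B]$ and write $z(t)=(x(t),u(t))$.

The \emph{record} of mode $i$ consists of $T$ transitions, taken from
one or several trajectories. Their states, inputs, and successor
states form the columns of $X^i_-$, $U^i_-$, and $X^i_+$. Given a
bound $Q^i\succeq0$ on the noise energy, let
\begin{gather*}
 Z^i:=\begin{bmatrix}X^i_-\\U^i_-\end{bmatrix},\qquad
 \mathcal V^i:=\im Z^i,\\
 \Sigma^i:=\{M\mid (X^i_+-MZ^i)(X^i_+-MZ^i)^\top\preceq Q^i\}.
\end{gather*}
The record is \emph{noiseless} if $Q^i=0$. We fix $\lambda\in(0,1)$
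and impose the two conditions that~\cite{source} places on its
initialization step.

\begin{definition}[Library]\label{def:library}
A finite collection of records is a \emph{library} if the sets
$\Sigma^i$ are nonempty and
\begin{enumerate}
\item for each $i$ there exist $K_i$ and $P_i\succ0$ with
$(A+BK_i)^\top P_i(A+BK_i)\prec\lambda^2P_i$ for all
$(A,B)\in\Sigma^i$;
\item $\Sigma^i\cap\Sigma^j=\varnothing$ whenever $i\neq j$.
\end{enumerate}
\end{definition}

Condition (i) forces $\rank X^i_-=n$, and hence $T\geq n$. Indeed, if
$\xi^\top X^i_-=0$ with $\xi\neq0$, then any multiple of $\xi\xi^\top$
can be added to $A$ without leaving $\Sigma^i$.

\begin{assumption}[Detection phase]\label{ass:phase}
The phase starts at $t=0$ from $x(0)\neq0$. The active system
$\hat M=[\hat A\ \hat B]\in\bigcup_i\Sigma^i$ is controllable and does
not change during the phase, and $\norm{w(t)}\leq q$.
\end{assumption}

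After $N$ steps, the systems consistent with the online data are
\[
 \Son:=\{M\mid \norm{x(t+1)-Mz(t)}\leq q,\ 0\leq t<N\}.
\]
As in~\cite{source}, these data are \emph{informative for mode
detection} if $\Son$ meets exactly one of the sets $\Sigma^i$. A
\emph{strategy} selects each input as a Borel function of the past
data, the current state, and a random seed. It may depend on the
library.

\begin{problem}[Worst-case detection time]\label{problem}
Find the least integer $N^*(n,m,T)$ with the following property. For
every library of records of length $T$ there is a strategy such that,
whenever Assumption~\ref{ass:phase} holds with $q=0$, the online data
are almost surely informative for mode detection after $N^*(n,m,T)$
steps.
\end{problem}

Throughout, we abbreviate
\[
 D:=T(T+1)/2 .
\]
Section~\ref{sec:upper} bounds $N^*$ from above, and
Section~\ref{sec:lower} provides the matching lower bound.
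Section~\ref{sec:noiseless} deals with noiseless records.

\section{Mode detection by replaying the records}\label{sec:upper}
We would like to repeat a recorded sample on the active system, but we
cannot set its state. We first show that, by linearity, a single
online step achieves the same effect.

\subsection{Replaying a sample}
Apply $u(t)=\norm{x(0)}\gamma_t$ for $0\leq t\leq n-2$, where the
$\gamma_t$ are independent standard Gaussian vectors, and let
$X:=[x(0)\ \cdots\ x(n-1)]$.

\begin{lemma}[Initial excitation]\label{lem:excite}
Let Assumption~\ref{ass:phase} hold. If $q=0$, then $X$ is almost
surely invertible. For fixed $\hat M$ and $\tau>0$, the probability
that $X$ is invertible with $q\norm{X^{-1}}\leq\tau$ for all
admissible noise tends to one as $q/\norm{x(0)}\to0$.
\end{lemma}
\begin{proof}
For $q=0$ we follow~\cite{hautus}. Suppose that $x(0),\dots,x(k-1)$
are independent, with span $\mathcal X$ and $k<n$. If every input gave
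$x(k)\in\mathcal X$, then $\mathcal X$ would contain $\im\hat B$ and
be $\hat A$-invariant, contradicting controllability. Hence $\det X$
is a nonzero polynomial in the inputs.

For the second claim, take any sequence with $q/\norm{x(0)}\to0$, and
pass to a subsequence along which $x(0)/\norm{x(0)}$ converges. For
fixed $\gamma_t$, the matrix $X/\norm{x(0)}$ converges, uniformly in
the noise, to a noise-free state matrix. This limit is almost surely
invertible, and dominated convergence applies.
\end{proof}

Suppose that $X$ is invertible, and write $U:=[u(0)\ \cdots\ u(n-1)]$.
To \emph{replay} a vector $z=(\xi,\upsilon)$ at time $t$ means the
following.
\begin{itemize}
\item At $t=n-1$, let $c=X^{-1}\xi$ and choose $u(n-1)$ so that
$Uc=\upsilon$. This is possible if the last entry of $c$ is nonzero.
Every $Z^i$ has such a column, because $\rank X^i_-=n$.
\item At $t\geq n$, let $\rho=\max\{\norm{x(0)},\norm{x(t)}\}$ and
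\begin{equation}\label{eq:replay}
 c=X^{-1}\big(\xi-x(t)/\rho\big),\qquad u(t)=\rho(\upsilon-Uc).
\end{equation}
\end{itemize}
In the first case $z=(Xc,Uc)$, and in the second
$z=(Xc,Uc)+z(t)/\rho$. So $z$ becomes a linear combination of online
samples. Let $\bar\xi$ be the largest norm of a column of any $X^i_-$.
Since $1/\rho\leq\norm{X^{-1}}$, the absolute values of the
coefficients for a recorded column sum to at most
$\sqrt n(\bar\xi+2)\norm{X^{-1}}$. Consequently, every replayed column
$z$ satisfies
\begin{equation}\label{eq:accuracy}
 \norm{(M-M')z}\leq2q\sqrt n(\bar\xi+2)\norm{X^{-1}}
\end{equation}
for all $M,M'\in\Son$.

\subsection{The algorithm and its duration}
The next result says that two records can only disagree on the
intersection of their spans.

\begin{lemma}[Location of the incompatibility]\label{lem:conflict}
For every library there is $\mu>0$ with the following property. Let
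$\mathcal R$ be a set of columns of the matrices $Z^1,\dots,Z^p$, and
let $M\in\Sigma^i$ and $M'\in\Sigma^j$ with $i\neq j$. If
$\norm{(M-M')z}\leq\mu$ for all $z\in\mathcal R$, then
$\mathcal V^i\cap\mathcal V^j\not\subseteq\spn\mathcal R$.
\end{lemma}
\begin{proof}
Let $C^{ij}$ be the set of restrictions of elements of $\Sigma^i$ to
$\mathcal V^i\cap\mathcal V^j$. It is compact, being a linear image of
the compact set $\{MZ^i\mid M\in\Sigma^i\}$. If $M\in\Sigma^i$ and
$M'\in\Sigma^j$ agreed on $\mathcal V^i\cap\mathcal V^j$, some linear
map would equal $M$ on $\mathcal V^i$ and $M'$ on $\mathcal V^j$. It
would lie in $\Sigma^i\cap\Sigma^j$. Hence $C^{ij}$ and $C^{ji}$ are
disjoint, and so at positive distance.

If $\mathcal V^i\cap\mathcal V^j\subseteq\spn\mathcal R$, the norm of
$M-M'$ on this intersection is at most $\mu$ times a constant that
depends only on $\mathcal R$. For small $\mu$ this is impossible, and
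there are finitely many triples $(\mathcal R,i,j)$.
\end{proof}

Algorithm~\ref{alg} proceeds in rounds. Each round picks a remaining
mode and replays its record to the end, even if that mode is refuted
along the way. The test in the last step is a linear matrix inequality
in $M$.

\begin{algorithm}[htb]
\caption{Mode detection by replay}\label{alg}
\begin{algorithmic}[1]
\State Apply $u(t)=\norm{x(0)}\gamma_t$ for $0\leq t\leq n-2$
\State $\Pm\gets\mathcal P$, \ $\mathcal R\gets\varnothing$
\While{$|\Pm|>1$}
 \State Draw $i$ uniformly from $\Pm$ \Comment{Start a round}
 \While{$\mathcal V^i\not\subseteq\spn\mathcal R$}
  \State Replay a column $z\notin\spn\mathcal R$ of $Z^i$
  \State $\mathcal R\gets\mathcal R\cup\{z\}$
 \EndWhile
 \State $\Pm\gets\{j\in\Pm\mid\Sigma^j\cap\Son\neq\varnothing\}$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Duration of Algorithm~\ref{alg}]\label{thm:upper}
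Consider a library, and let Assumption~\ref{ass:phase} hold. If $X$ is
invertible and
\begin{equation}\label{eq:snr}
 2q\sqrt n(\bar\xi+2)\norm{X^{-1}}\leq\mu,
\end{equation}
then Algorithm~\ref{alg} stops within $n-1+D$ steps, with data that
are informative for mode detection. If $q=0$, this happens almost
surely, and the expected number of steps is at most
$n-1+T\log_2(p+1)$. For a fixed library and active system, it happens
with probability tending to one as $q/\norm{x(0)}\to0$.
\end{theorem}
\begin{proof}
The true mode is never discarded. By \eqref{eq:accuracy},
\eqref{eq:snr}, and Lemma~\ref{lem:conflict}, before and after every
round we have
\begin{equation}\label{eq:invariant}
 \mathcal V^i\cap\mathcal V^j\not\subseteq\spn\mathcal R
 \quad\text{for distinct }i,j\in\Pm .
\end{equation}
A round that picks $i$ ends with
$\mathcal V^i\subseteq\spn\mathcal R$. By \eqref{eq:invariant}, either
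$i$ is then discarded or it is the only mode left. Also by
\eqref{eq:invariant}, the round increases
$\dim(\mathcal V^j\cap\spn\mathcal R)$ for every other remaining $j$.
At the start of round $r$, this dimension is therefore at least $r-1$
for all remaining modes. Round $r$ thus takes at most $T-r+1$ steps,
and by \eqref{eq:invariant} it takes at least one. The total is at
most $T+(T-1)+\dots+1=D$. The probability claims follow from
Lemma~\ref{lem:excite}.

It remains to bound the expectation for $q=0$. Say that $i$
\emph{refutes} $j$ if the restriction of $\hat M$ to
$\mathcal V^i\cap\mathcal V^j$ is not in $C^{ji}$. In that case a round
that picks $i$ discards $j$. Since $C^{ij}\cap C^{ji}=\varnothing$, in
every pair at least one mode refutes the other. Let $a$ modes enter a
round and $a'$ enter the next one, with $a'=0$ if the algorithm stops.
Then $a'<a$ and $\mathbb E a'\leq(a-1)/2$. By induction on $a$ and
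Jensen's inequality, the expected number of rounds is at most
$1+\mathbb E\log_2(a'+1)\leq\log_2(a+1)$. Each round takes at most $T$
steps.
\end{proof}

\begin{remark}[Randomization is necessary]
Let $n=T=2$ and $x(0)=e_1$, and take the two noiseless records
$X_-=I_2$, $U_-=0$, $X_+=\pm e_1e_2^\top$. Given a deterministic
strategy, choose $b\neq0$ orthogonal to the first $m-1$ inputs that it
applies when all later states are zero. Both systems
$(\pm e_1e_2^\top,e_2b^\top)$ are controllable and produce these zero
states. The strategy therefore needs at least $m$ steps, whereas
Algorithm~\ref{alg} almost surely needs at most four. \oprocend
\end{remark}

\section{Lower bound for noisy records}\label{sec:lower}
We now take $q=0$ and construct a library for which detecting the mode
amounts to approximately solving $(I+S)y=v$, where
$S\in\R^{T\times T}$ is skew-symmetric. A proposed solution can be
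checked with $T$ linear measurements of $(S,v)$. We show that finding
the solution requires as many measurements as $(S,v)$ has free
entries, namely $D$.

\subsection{An auxiliary estimation problem}
Let $\Theta$ be the $D$-dimensional space of maps $\theta(y)=v-Sy$ on
$\R^T$ with $S^\top=-S$. Each has the unique fixed point
$\phi(\theta):=(I+S)^{-1}v$, and $\phi$ is real analytic on $\Theta$.
Since $y-\theta(y)=(I+S)(y-\phi(\theta))$,
\begin{equation}\label{eq:residual}
 \norm{y-\phi(\theta)}\leq\norm{y-\theta(y)}
 \leq\norm{I+S}\norm{y-\phi(\theta)} .
\end{equation}

\begin{definition}[Nondegenerate subspace]
An affine subspace $\Pi=\theta_0+\mathcal L$ of $\Theta$ is
\emph{nondegenerate} if no nonzero $\omega\in\mathcal L$ vanishes on
all of $\phi(\Pi)$.
\end{definition}

Note that $\omega(\phi(\theta))=0$ if and only if
$\phi(\theta+\omega)=\phi(\theta)$. Nondegeneracy thus means that no
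direction in $\Pi$ is irrelevant to $\phi$. The space $\Theta$ itself
is nondegenerate, because $\phi$ is onto. The key step is that a
linear measurement almost never destroys this property.

\begin{lemma}[Slices remain nondegenerate]\label{lem:slice}
Let $\Pi=\theta_0+(\R\theta_1\oplus\mathcal L')$ be nondegenerate, with
$\mathcal L'\neq\{0\}$. Then $\Pi_s:=\theta_0+s\theta_1+\mathcal L'$ is
nondegenerate for almost every $s\in\R$.
\end{lemma}
\begin{proof}
Fix an inner product on $\mathcal L'$. Let
$y(s,\nu):=\phi(\theta_0+s\theta_1+\nu)$ for $\nu\in\mathcal L'$, and
consider the quadratic form
\[
 H_s(\omega):=\int_{\norm\nu\leq1}\norm{\omega(y(s,\nu))}^2\,d\nu,
 \qquad\omega\in\mathcal L' .
\]
By analyticity, $\ker H_s$ consists of those $\omega$ that vanish on
$\phi(\Pi_s)$. Moreover, $\det H_s$ is analytic in $s$, so it suffices
to show that it is not identically zero. Suppose that it is. On some
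open interval $J$ the rank of $H_s$ is constant, and there the
orthogonal projector $P_s\neq0$ onto $\ker H_s$ is smooth in $s$.

Let $\omega_s(y)=v_s-S_sy$ be a smooth curve with
$\omega_s\in\ker H_s$ for $s\in J$. We claim that its derivative
$\dot\omega_s\in\mathcal L'$ also lies in $\ker H_s$. Fix $s$ and
$\nu$, and write $\theta=\theta_0+s\theta_1+\nu$ and $y=\phi(\theta)$.
Differentiating $\omega_s(y(s,\nu))=0$ gives
$\dot\omega_s(y)=S_s\,\partial_sy$. Let
$\theta'=\theta+\dot\omega_s\in\Pi_s$ and $y'=\phi(\theta')$. Since
$\omega_s$ vanishes at both $y$ and $y'$, we have $S_s(y'-y)=0$. As
$S_s$ is skew-symmetric,
\[
 (y'-y)^\top\dot\omega_s(y)=0 .
\]
On the other hand, the two fixed point equations give
\[
 y'-y=\big(\theta'(y')-\theta'(y)\big)+\dot\omega_s(y).
\]
The first term on the right is also orthogonal to $y'-y$, again by
skew-symmetry. Hence $y'=y$, and then $\dot\omega_s(y)=0$. Since $\nu$
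was arbitrary, the claim follows.

Applying the claim to the curves $P_s\omega$ yields
$\dot P_s=P_s\dot P_s$, and transposing gives $\dot P_s=\dot P_sP_s$.
Differentiating $P_s=P_s^2$ now shows that $\dot P_s=2\dot P_s$, so
$P_s$ is constant on $J$. A fixed $\omega\neq0$ therefore satisfies
$\omega(\phi(\theta))=0$ on an open subset of $\Pi$, and by
analyticity on all of $\Pi$. This contradicts nondegeneracy.
\end{proof}

The Appendix turns this into a bound that is uniform over all adaptive
procedures.

\begin{proposition}[No measurement can be omitted]\label{prop:estimate}
Let $\omega_1,\dots,\omega_d$ be linearly independent, $d\geq1$, and
let $\theta_0+\spn\{\omega_l\}$ be nondegenerate. Let $g\in\R^d$ be
standard Gaussian and $\theta_g:=\theta_0+\sum_lg_l\omega_l$. Denote
by $\beta(\varepsilon)$ the supremum of
$\Pr[\norm{\hat y-\phi(\theta_g)}\leq\varepsilon]$ over all randomized
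Borel procedures that adaptively read at most $d-1$ linear functionals
of $g$ and then output $\hat y$. Then $\beta(\varepsilon)\to0$ as
$\varepsilon\to0$.
\end{proposition}

\subsection{Construction of the library}\label{sec:construction}
Given $n$, $m$, and $T\geq n$, set
\[
 d:=\min\{n+m,D\},\qquad s:=\min\{n+m-d,\,n-1\}.
\]
Then $d\geq n$ and $d+s=\min\{n+m,n-1+D\}$. Choose linearly
independent $\omega_1,\dots,\omega_d\in\Theta$ such that $\omega_l$ is
the constant map $e_l$ for $l\leq n$. Applying Lemma~\ref{lem:slice}
along a chain of subspaces from $\Theta$ down to $\spn\{\omega_l\}$,
we find $\theta_0$ for which Proposition~\ref{prop:estimate} applies.

\paragraph*{The systems}
Split $z=(x,u)$ as $(\zeta,\eta)$ with $\zeta\in\R^d$. The possibly
empty vector $\eta$ consists of inputs. For a scale $\kappa>0$ to be
fixed below, let $M_{g,h}$ be the system
\begin{equation}\label{eq:hard}
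\begin{aligned}
 x_1^+&=\kappa(g^\top\zeta+h^\top\eta),\\
 x_l^+&=\eta_{l-1}, && 2\leq l\leq s+1,\\
 x_l^+&=x_{l-1}, && s+1<l\leq n .
\end{aligned}
\end{equation}
Let $A_0$ be the state matrix of $M_{0,0}$. It is nilpotent and its
first row is zero. We obtain a union of input-driven delay chains by
setting $x_1^+=u_1$ if $s=0$, and $x_1^+=x_n$ if $s\geq1$. Hence
$M_{g,h}$ is controllable for one choice of $(g,h)$, and therefore for
almost all.

\paragraph*{The modes}
Choose $C\geq1$ that bounds $\norm{\phi(\theta_g)}$ and the
corresponding $\norm{I+S}$ for all $\norm g\leq1$. For
$\varepsilon\in(0,1)$ and $b\in\R^T$, the modes are indexed by the
finite set
\[
 \mathcal Y:=\{y\in b+3\varepsilon\mathbb Z^T\mid\norm y\leq C+1\}.
\]
Let $G_y:=\{g\mid\norm{y-\theta_g(y)}\leq\varepsilon\}$ and
$G:=\bigcup_{y\in\mathcal Y}G_y$. By \eqref{eq:residual},
\begin{equation}\label{eq:close}
 g\in G_y\ \Longrightarrow\ \norm{y-\phi(\theta_g)}\leq\varepsilon ,
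\end{equation}
so the sets $G_y$ are disjoint. Conversely, a point with
$\norm g\leq1$ lies in $G$ if the lattice has a point within
$\varepsilon/C$ of $\phi(\theta_g)$. For $b$ uniform in
$[0,3\varepsilon)^T$, this has a positive probability that depends
only on $C$ and $T$. Averaging, we can fix $b$ so that, for standard
Gaussian $g$,
\begin{equation}\label{eq:density}
 \Pr[g\in G]\geq c_0,
\end{equation}
where $c_0>0$ does not depend on $\varepsilon$.

\paragraph*{The records}
For $y\in\mathcal Y$, let the first $d$ rows of $Z^y$ be
$\omega_1(y)^\top,\dots,\omega_d(y)^\top$, and let its other rows be
zero. Thus $X^y_-=[I_n\ 0]$. Define
\[
 X^y_+:=A_0X^y_-+\kappa e_1(y-\theta_0(y))^\top,\qquad
 Q^y:=\kappa^2\varepsilon^2I_n .
\]
A direct computation gives
\[
 X^y_+-M_{g,h}Z^y=\kappa e_1(y-\theta_g(y))^\top ,
\]
so $M_{g,h}\in\Sigma^y$ if and only if $g\in G_y$. The first row of an
arbitrary $M\in\Sigma^y$ can be written as $\kappa[g^\top\ h^\top]$,
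and the same computation for that row shows that $g\in G_y$. The sets
$\Sigma^y$ are therefore pairwise disjoint. We delete from
$\mathcal Y$ those $y$ for which $\Sigma^y$ is empty, which does not
change $G$.

Finally, let $K_y$ consist of the first $n$ columns of $U^y_-$. Every
$(A,B)\in\Sigma^y$ satisfies
\[
 \norm{A+BK_y-A_0}\leq\kappa\big(\norm{y-\theta_0(y)}+1\big).
\]
Since $A_0$ is nilpotent, there is $P\succ0$ with
$A_0^\top PA_0\prec\lambda^2P$. For small $\kappa$,
Definition~\ref{def:library}(i) then holds with $K_y$ and $P$, and the
records form a library.

\subsection{The worst-case detection time}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $T\geq n$, $q=0$, $x(0)=e_1$, and $\delta\in(0,1)$. There is a
library of records of length $T$ for which the following hold.
\begin{enumerate}
\item If a strategy names a mode after fewer than $\min\{n+m,D\}$
steps, then for some controllable $\hat M\in\bigcup_i\Sigma^i$ it is
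correct with probability at most $\delta$.
\item If a strategy runs for fewer than $\min\{n+m,n-1+D\}$ steps,
then for some controllable $\hat M\in\bigcup_i\Sigma^i$ its data fail
to be informative for mode detection with positive probability.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the library above, with $\varepsilon$ so small that
$\beta(\varepsilon)<c_0\delta$. Let $g$ and $h$ be independent
standard Gaussian vectors, and let $\hat M=M_{g,h}$.

(i) Given $h$, each step of \eqref{eq:hard} reveals one linear
functional of $g$. By \eqref{eq:close} and
Proposition~\ref{prop:estimate}, the probability that $g\in G$ and the
named mode is correct is at most $\beta(\varepsilon)$. By
\eqref{eq:density}, the probability of being correct given $g\in G$ is
less than $\delta$. The claim follows, since $M_{g,h}$ is almost
surely controllable.

(ii) It suffices to consider $N=d+s-1$ steps. Let $\mathcal W$ be the
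span of $z(0),\dots,z(N-1)$, and let $\mathcal E:=\{z\mid\eta=0\}$. We
first show that every trajectory of \eqref{eq:hard} from $e_1$
satisfies
\begin{equation}\label{eq:dimension}
 \dim(\mathcal W\cap\mathcal E)\leq d-1 .
\end{equation}
Otherwise $\mathcal E\subseteq\mathcal W$, so $x(0),\dots,x(N-1)$ span
$\R^n$. Their coordinates $2,\dots,s+1$ are zero at $t=0$, and
afterwards they equal the first $s$ entries of $\eta(t-1)$. The
vectors $\eta(t)$ thus span at least $s$ dimensions. This gives
$\dim\mathcal W\geq d+s>N$, a contradiction.

Fix the seed of the strategy. Call a time $t$ \emph{fresh} if
$\eta(t)$ is not in the span of the earlier $\eta(\tau)$. At any other
time we can write $\eta(t)=\sum_\tau a_\tau\eta(\tau)$, summing over
earlier fresh times, and then
\begin{multline}\label{eq:forced}
 x_1(t+1)=\sum_\tau a_\tau x_1(\tau+1)\\
 +\kappa g^\top\Big(\zeta(t)-\sum_\tau a_\tau\zeta(\tau)\Big).
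\end{multline}
Consider a simulated run in which $x_1(t+1)$ is an independent
standard Gaussian at fresh times and is given by \eqref{eq:forced}
otherwise, while the other coordinates follow \eqref{eq:hard}. This
run is a trajectory of $M_{g,h'}$ for some $h'$, because the fresh
vectors $\eta(t)$ are linearly independent.

The vectors that multiply $g$ in \eqref{eq:forced}, padded with zeros,
lie in $\mathcal W\cap\mathcal E$. By \eqref{eq:dimension}, the
simulation can therefore be carried out by reading at most $d-1$
linear functionals of $g$. If $g\in G_y$ and the simulated data are
informative, the unique compatible mode is $y$, and \eqref{eq:close}
applies. Hence
\[
 \Pr[g\in G,\ \text{data not informative}]
 \geq c_0-\beta(\varepsilon)>0
\]
in the simulation.

In the real run, given $g$ and the past, $x_1(t+1)$ is Gaussian with
positive variance at fresh times and obeys \eqref{eq:forced}
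otherwise. For each $g$, the two runs thus have mutually absolutely
continuous laws. So the displayed event also has positive probability
in the real run. This holds for every seed. By Fubini's theorem, the
strategy fails with positive probability for a set of $(g,h)$ of
positive measure with $g\in G$. Almost all of these systems are
controllable.
\end{proof}

We can now solve Problem~\ref{problem}.

\begin{theorem}[Exact worst-case detection time]\label{thm:main}
For all $n,m\geq1$ and $T\geq n$,
\[
 N^*(n,m,T)=\min\Big\{n+m,\ n-1+\frac{T(T+1)}2\Big\}.
\]
\end{theorem}
\begin{proof}
Theorem~\ref{thm:lower}(ii) gives the lower bound, and
Theorem~\ref{thm:upper} gives $N^*\leq n-1+D$. To see that
$N^*\leq n+m$, apply the initial excitation, set $u(n-1)=0$, and
replay $(0,e_1),\dots,(0,e_m)$ by \eqref{eq:replay}. The online
samples then span $\R^{n+m}$, so $\Son=\{\hat M\}$.
\end{proof}

Thus detection is faster than identification in the worst case
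precisely when $m\geq T(T+1)/2$.

\begin{remark}[Records from a single trajectory]
Theorem~\ref{thm:lower}(i) remains true if each record must be one
trajectory. Its proof works equally with $s=0$ in \eqref{eq:hard}.
Define $f_1,\dots,f_T\in\R^T$ by $f_1=e_1$ and
$f_{l+1}=(X^y_+f_l,0)$, adding $e_{l+1}$ when $l\geq n$, and let
$F=[f_1\ \cdots\ f_T]$. Then $(Z^yF,X^y_+F)$ is a single trajectory,
and $F=I+O(\kappa)$ uniformly in $y$. The residuals are multiplied by
$F$, so for small $\kappa$ only the constants in the argument change.
For such records, the formula in Theorem~\ref{thm:main} is therefore
exact when $n=1$, and exceeds the true value by at most $n-1$ in
general. \oprocend
\end{remark}

\begin{remark}[Number of modes]
Our proof gives no explicit bound on the size of the library in
Theorem~\ref{thm:lower}, and this size is necessarily large. If
$n+m\geq D$ and $\delta\leq1/2$, then Algorithm~\ref{alg} has expected
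duration at least $D/2$ for some active system.
Theorem~\ref{thm:upper} then forces $p+1\geq2^{(T-3)/4}$. \oprocend
\end{remark}

\section{Lower bound for noiseless records}\label{sec:noiseless}
The previous construction needs noise in the records to obtain
\eqref{eq:density}. Here we show that the quadratic growth also occurs
without it. The proof combines the triangular intersecting families
of~\cite{lovasz}, labels that store earlier queries in the spirit
of~\cite{gpw}, and the stifling technique of~\cite{stifling} for
absorbing linear queries.

\begin{theorem}[Quadratic growth without noise]\label{thm:noiseless}
Let $T>n$, $k=\lfloor T/2\rfloor$, and $L=k(k+1)/2$, so that
$L\geq(T^2-1)/8$. Suppose that $n+m>3L$ and $q=0$. There is a library
of noiseless records of length $T$ with the following property. For
every strategy and every $x(0)$, there is a controllable
$\hat M\in\bigcup_i\Sigma^i$ for which the data after $L-1$ steps fail
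to be informative for mode detection with positive probability.
\end{theorem}
\begin{proof}
\emph{1) The modes.} Arrange $L$ cells in columns of heights
$1,\dots,k$. Given an ordering $\pi=(\pi_1,\dots,\pi_L)$ of the cells
and a bit $b$, give cell $\pi_l$ the \emph{label}
$(\pi_1,\dots,\pi_l)$ for $l<L$, and give $\pi_L$ the label $(\pi,b)$.
Let $\mathcal S_\pi$ consist of the column that contains $\pi_L$,
together with the $\pi$-last cell of each taller column. Then
$|\mathcal S_\pi|=k$.

If $(\pi,b)\neq(\pi',b')$, some cell of
$\mathcal S_\pi\cap\mathcal S_{\pi'}$ receives different labels. For
$\pi=\pi'$, take $\pi_L$. Otherwise we may assume that the column of
$\pi'_L$ is at least as tall as that of $\pi_L$, and we take its
$\pi$-last cell. This cell belongs to both sets. It lies outside the
longest common prefix of $\pi$ and $\pi'$, because $\pi'_L$ does. So
its two labels differ.

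Let $g\in\R^{3L}$ have three coordinates per cell. Assign distinct
real numbers to the pairs consisting of a label and a \emph{hole} in
$\{1,2,3\}$. A cell \emph{displays} such a pair if its two coordinates
other than the hole equal the assigned number. It cannot display two
different pairs, since any two pairs of its coordinates overlap. A
mode $i$ consists of $(\pi,b)$ and a hole for each cell of
$\mathcal S_\pi$, and it requires these cells to display their labels
and holes. This requirement has the form $E_i^\top g=f_i$, where $E_i$
selects $2k$ coordinates. No $g$ meets the requirements of two modes.

\emph{2) The library.} Split $z=(\zeta,\eta)$ with $\zeta\in\R^{3L}$.
Since $2k\geq n$, a generic invertible $R\in\R^{3L\times3L}$ makes the
first $n$ rows of every $RE_i$ linearly independent. Let $A_0$ be the
lower shift matrix, and let $M_g$ be the controllable system
\[
 x^+=A_0x+\kappa e_1(g^\top R^{-1}\zeta+\eta_1).
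\]
Take the noiseless records
\[
 Z^i=\begin{bmatrix}RE_i\\0\end{bmatrix},\qquad
 X^i_+=A_0X^i_-+\kappa e_1f_i^\top,
\]
padded with a zero column if $T$ is odd. Then $M_g\in\Sigma^i$ if and
only if $E_i^\top g=f_i$. Comparing first rows shows that the sets
$\Sigma^i$ are disjoint. The gain $U^i_-(X^i_-)^\dagger$ gives the
closed loop $X^i_+(X^i_-)^\dagger=A_0+O(\kappa)$ on all of $\Sigma^i$.
For small $\kappa$ we therefore have a library. Each online step of
$M_g$ answers one \emph{query} $a^\top g$.

\emph{3) A simulated run.} Fix the seed. We commit cells one at a
time, fixing a hole and the label determined by the order of
commitment. Let $\mathsf H$ be the set of holes of committed cells,
$\mathsf F$ the set of their other coordinates, and $\mathsf O$ the
set of all remaining coordinates. We maintain two properties.
\begin{itemize}
\item[(a)] If $a$ is in the span of the queries and $a_{\mathsf H}=0$,
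then $a_{\mathsf O}=0$.
\item[(b)] For every $g_{\mathsf O}$, some $g_{\mathsf H}$ reproduces
all answers, with $g_{\mathsf F}$ at its committed value.
\end{itemize}
When a new query arrives, the vectors $a_{\mathsf O}$, with $a$ in the
enlarged span and $a_{\mathsf H}=0$, form a space of dimension at most
one. If it is nonzero, take the first coordinate on which it does not
vanish, and commit the corresponding cell with that coordinate as its
hole. This restores (a), and it preserves (b) for the earlier answers.

Call the query \emph{fresh} if its restriction to the updated
$\mathsf H$ is not in the span of the earlier restrictions. A fresh
query is answered by an independent standard Gaussian, and (b)
persists. By (a), any other query is a combination of earlier ones
plus a vector supported on $\mathsf F$. Its value is the same for all
$g$ in (b), and we return that value.

After $L-1$ queries, some cell is uncommitted. Extend the commitments
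to an ordering $\pi$ with holes for all cells. By (b), both values of
$b$ are consistent with the answers. Thus the simulated data are never
informative.

\emph{4) Comparison with a real run.} A \emph{configuration} is a pair
$(\pi,b)$ together with holes for all cells. There are finitely many,
so one of them extends the commitments with positive probability. Let
$g$ display this configuration, with independent standard Gaussians in
its holes. As long as the configuration extends the commitments, a
fresh query has, given the past, a Gaussian answer with positive
variance under this $g$. Any other query has the same answer as in the
simulation. Hence the real data are also uninformative with positive
probability.

Now draw the configuration uniformly at random. The resulting law of
$g$ does not depend on the seed, and $M_g\in\bigcup_i\Sigma^i$ always.
Every seed fails with positive probability, and Fubini's theorem
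completes the proof.
\end{proof}

\section{Conclusions}
We have determined the worst-case duration of almost sure mode
detection from possibly noisy records of length $T$, for a
controllable active mode and exact online measurements. It equals
$\min\{n+m,n-1+T(T+1)/2\}$. For noiseless records, fixed $n$, and
sufficiently many inputs, the duration lies asymptotically between
$T^2/8$ and $T^2/2$, and the constant remains open. Our lower bounds
continue to hold under an input constraint $\norm u\leq c\norm x$ of
the kind used in~\cite{source}, but Algorithm~\ref{alg} need not
respect one. Finding the detection time under such a constraint is a
natural next step.

\appendix
\section*{Proof of Proposition~\ref{prop:estimate}}
By conditioning on the seed, it suffices to treat deterministic
procedures. We prove a stronger statement, in which the subspace may
vary.

\begin{lemma}[Vanishing success probability]
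Let $\theta_j\to\theta_\infty$ in $\Theta$, and let linear maps
$\Lambda_j:\R^d\to\Theta$ converge to an injective map $\Lambda$ such
that $\theta_\infty+\im\Lambda$ is nondegenerate. Let
$\varepsilon_j\to0$, and let $\hat y_j$ be the output of any
deterministic Borel procedure that reads at most $d-1$ linear
functionals of a standard Gaussian $g\in\R^d$. Then
\[
 \Pr\big[\norm{\hat y_j-\phi(\theta_j+\Lambda_jg)}
 \leq\varepsilon_j\big]\to0 .
\]
\end{lemma}
\begin{proof}
We use induction on $d$. It is enough to show that every subsequence
has a further subsequence along which the probability tends to zero.

If $d=1$, the outputs $\hat y_j$ are constants. We may assume that
$\norm{\hat y_j}\to\infty$ or that $\hat y_j\to\hat y$. In the first
case the indicator of the event tends to zero for every $g$. In the
second it does so unless $\phi(\theta_\infty+\Lambda g)=\hat y$. By
nondegeneracy, this analytic function of $g$ is not constant, so the
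exceptional set is null. Dominated convergence gives the claim.

Let $d\geq2$. We may assume that procedure $j$ first reads
$a_j^\top g$ for a unit vector $a_j$. Complete $a_j$ to an orthogonal
matrix $[a_j\ R_j]$, and pass to a subsequence along which these
matrices converge to $[a\ R]$. Given $a_j^\top g=s$, we have
$g=sa_j+R_jg'$, where $g'\in\R^{d-1}$ is standard Gaussian. The rest
of the procedure reads at most $d-2$ linear functionals of $g'$, and
\[
 \theta_j+\Lambda_jg=(\theta_j+s\Lambda_ja_j)+\Lambda_jR_jg' .
\]
By Lemma~\ref{lem:slice}, the limiting subspace
$\theta_\infty+s\Lambda a+\im(\Lambda R)$ is nondegenerate for almost
every $s$. For these $s$, the conditional probability tends to zero by
the induction hypothesis. Since $a_j^\top g$ is standard Gaussian for
every $j$, dominated convergence completes the induction.
\end{proof}

To obtain Proposition~\ref{prop:estimate}, take $\theta_j=\theta_0$
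and $\Lambda_jg=\sum_lg_l\omega_l$, and use procedures whose success
probability is at least $\beta(\varepsilon_j)/2$.

\end{document}
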